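# THE LIMITS OF SPARSITY FOR FINITELY GENERATED PARSEVAL FRAMES OF SHEARLETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Labate proved that the $N$-th largest shearlet coefficient of a function that is $C^2$ away from a $C^2$ edge is $O(N^{-3/2}(\log N)^{3/2})$. Their shearlets come from one smooth window, but they reproduce only functions with spectrum in a cone. We study how far this result extends to Parseval frames for $L^2(\mathbb R^2)$.

Suppose that such a frame is a cone-adapted shearlet system with finitely many generators. Assume either that the generators are band-limited, the directional ones away from the axis $\xi_1=0$, or that the directional ones are admissible and are used in the same way at every scale. We show that some compactly supported $C^\infty$ function then has non-summable coefficients. The decay exponent $3/2$ thus drops to at most $1$, and this bound is sharp.

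The obstruction disappears if the matrices are changed. An arbitrarily small perturbation of them, obtained from a cocompact lattice in $SL_2(\mathbb R)$, gives a Parseval frame with finitely many Schwartz generators and the Guo–Labate decay. If non-parabolic dilations are allowed along the diagonals and at low frequencies, one Schwartz generator suffices.

**Key words.** affine systems, Calderón condition, cocompact lattices, Parseval frames, shearlets, sparse representation

**AMS subject classifications.** 42C15, 42C40, 41A25

## 1. Introduction

For images that are $C^2$ apart from a jump along a $C^2$ curve, the benchmark for the squared $N$-term approximation error is $N^{-2}$ [6], whereas wavelets give $N^{-1}$. Curvelets reach the benchmark up to a factor $(\log N)^3$ [5]. Guo and Labate [10] obtained the same estimate for shearlets. The main advantage they claim over curvelets is structural: shearlets form a Parseval frame whose elements are affine images of one well-localized function.

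In [10], these properties hold on a cone in the frequency plane. To represent all of $L^2(\mathbb R^2)$, two systems are projected onto complementary cones, following [9]. The projection cuts the windows that meet the diagonals, and the sparsity theorem of [10] concerns the uncut windows.

The resulting loss of regularity is well known, and several remedies exist. Guo and Labate [11] use Cartesian coronae and glue the boundary elements together. Han and Zhuang [12] construct smooth tight frames whose generators depend on the scale. The constructions in [1, 2] replace the sharp projections by smooth ones. In each case, the frame is no longer given by affine images of finitely many functions. Limitations of other kinds are known for continuous reproducing formulas [7] and for shearlet scaling functions [14]. To our knowledge, it has not been decided whether finite generation has to be sacrificed.

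Our main goal is to show that it does, for two broad classes of systems built on the shearlet matrices. The reason is that the two cones measure frequency differently, one by $\xi_1$ and the other by $\xi_2$. At scale $j$, their normalized coordinates are related by a linear map with an entry $2^{-j}$, which is small but never zero. Finitely many windows must therefore satisfy infinitely many nearby identities, and this forces a differential constraint on them. We then give two constructions that avoid the obstruction by changing the matrices.

### 1.1. Notation

Points $x$ are columns, frequencies $\xi,\eta$ are rows, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. The *slope* of $\xi$ is $\xi_2/\xi_1$. For $M\in GL_2(\mathbb R)$ and $k\in\mathbb Z^2$, put
$$g_{M,k}(x)=|\det M|^{1/2}g(Mx-k).$$
If $\hat g$ is bounded and supported in $[-\frac12,\frac12]^2$, Parseval's identity for Fourier series gives
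$$\sum_k|\langle f,g_{M,k}\rangle|^2=\int|\hat f(\xi)|^2\,|\hat g(\xi M^{-1})|^2\,d\xi. \tag{1.1}$$

We write $\mathcal E^2$ for the class of [10, §1.3], with its constants fixed. Its members have the form $f_0+f_1\mathbf 1_\Omega$, where $f_0,f_1$ are $C^2$ functions supported in $[0,1]^2$ and $\Omega$ is star-shaped with $C^2$ boundary. It contains a nonzero multiple of every real $f\in C_c^\infty((0,1)^2)$.

For a given system, $|s(f)|_{(N)}$ is the $N$-th largest modulus of a coefficient of $f$, and $f_N$ is the sum of the $N$ terms of the expansion with the largest coefficients. We call a Parseval frame **optimally sparse** if
$$\sup_{f\in\mathcal E^2}|s(f)|_{(N)}\le CN^{-3/2}(\log N)^{3/2},\qquad N\ge2. \tag{1.2}$$
This implies $\|f-f_N\|_2^2\le CN^{-2}(\log N)^3$ on $\mathcal E^2$.

### 1.2. Shearlets

Let
$$A=\begin{pmatrix}4&0\\0&2\end{pmatrix},\quad B^s=\begin{pmatrix}1&s\\0&1\end{pmatrix},\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M^1_{j,\ell}=B^\ell A^j,\quad M^2_{j,\ell}=B^\ell A^jJ.$$
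We write $B=B^1$, and often use the relation $B^sA^{-j}=A^{-j}B^{2^js}$.

The window of [10] is $\hat\psi(\xi)=\hat\psi_1(\xi_1)\hat\psi_2(\xi_2/\xi_1)$. Its factors are smooth, supported in $\{\frac1{16}\le|\omega|\le\frac12\}$ and $[-1,1]$ respectively, and satisfy
$$\sum_{j\ge0}|\hat\psi_1(4^{-j}\omega)|^2=1\quad(|\omega|\ge\tfrac18),\qquad \sum_{\ell\in\mathbb Z}|\hat\psi_2(\omega-\ell)|^2=1.$$
We use the following result, which is [10, Theorem 1.1].

**Theorem A.** *The coefficients $\langle f,\psi_{M^1_{j,\ell},k}\rangle$, with $j\ge0$, $|\ell|\le2^j$ and $k\in\mathbb Z^2$, satisfy (1.2).*

By symmetry, the same holds for the matrices $M^2_{j,\ell}$.

Now let $\Phi,\Psi\subset L^2(\mathbb R^2)$ be finite sets, and choose subsets $\Psi^d_{j,\ell}\subset\Psi$ for $d=1,2$, $j\ge0$ and $\ell\in\mathbb Z$. The associated **finitely generated shearlet system** is the indexed family
$$\mathcal S=\{\varphi(\cdot-k):\varphi\in\Phi,\ k\in\mathbb Z^2\}\cup\bigcup_{d,j,\ell}\{g_{M^d_{j,\ell},k}: g\in\Psi^d_{j,\ell},\ k\in\mathbb Z^2\}.$$
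We consider two alternative hypotheses. In both, $L\ge0$ is a fixed integer.

**(H1) Band-limited systems.** Each $\hat\varphi$, $\varphi\in\Phi$, has compact support. Each $\hat g$, $g\in\Psi$, has compact support in $\{\xi_1\ne0\}$. The set $\Psi^d_{j,\ell}$ is empty for $|\ell|>L2^j$.

**(H2) Stationary systems.** Each $g\in\Psi$ is admissible, that is, $\int|\hat g(\xi)|^2\xi_1^{-2}d\xi<\infty$. For some $j_0\ge0$ with $2^{j_0}>L$, the sets $\Psi^d_{j,\ell}$ are empty for $j<j_0$, while for $j\ge j_0$
$$\Psi^d_{j,\ell}=\begin{cases}\Psi^d&\text{if }|\ell|<2^j-L,\\ \Psi^{d,\pm}_m&\text{if }\ell=\pm(2^j-m),\ |m|\le L,\\ \emptyset&\text{if }|\ell|>2^j+L.\end{cases}$$
Here $\Psi^d$ and $\Psi_m^{d,\pm}$ do not depend on $j$.

Under (H1), the two cones may overlap and the generators may be assigned by any rule. Under (H2), special generators are allowed near the diagonals, and no smoothness or support condition is imposed. Since the matrices have integer entries, finitely many scales can always be absorbed into $\Phi$.

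The **projected frame** of [10, §1.2] is obtained by projecting the functions of Theorem A onto the frequency region $\{|\xi_1|\ge\frac18,\ |\xi_2|\le|\xi_1|\}$. One adds their copies with the coordinates exchanged, and a frame for the remaining square. For the latter we take the integer translates of the function with Fourier transform $\mathbf 1_{[-1/8,1/8]^2}$. The result is a Parseval frame for $L^2(\mathbb R^2)$ satisfying both (H1) and (H2).

### 1.3. Main results

**Theorem 1.1.** *Let $\mathcal S$ be a Parseval frame for $L^2(\mathbb R^2)$ satisfying (H1) or (H2). Then there is $f\in\mathcal E^2\cap C_c^\infty$ whose coefficients are not in $\ell^1$. In particular,*
$$\limsup_{N\to\infty}N(\log N)^2\,|s(f)|_{(N)}=\infty,$$
*and $\mathcal S$ is not optimally sparse.*

The projected frame shows that $\ell^1$ cannot be replaced by any larger $\ell^p$. For that frame we also bound the approximation error from below.

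**Theorem 1.2.** *In the projected frame, the coefficients of every $f\in\mathcal E^2$ belong to $\ell^p$ for all $p>1$. There are $f\in\mathcal E^2\cap C_c^\infty$ and $c>0$ such that $\|f-f_N\|_2^2\ge c/N$ for all large $N$.*

The next result shows that Theorem 1.1 depends on the exact entries of the matrices.

**Theorem 1.3.** *Let $\delta>0$. For $d=1,2$, $j\ge0$ and $|\ell|\le2^j$, there are matrices $W^d_{j,\ell}$ and functions $g^d_{j,\ell}$ with the following properties.*

(i) $\|W^d_{j,\ell}(M^d_{j,\ell})^{-1}-I\|<\delta$.

(ii) *Only finitely many of the $g^d_{j,\ell}$ are distinct, and their Fourier transforms lie in $C_c^\infty(\{\xi_1\neq0\})$.*

(iii) *The functions $(g^d_{j,\ell})_{W^d_{j,\ell},k}$, together with the integer translates of one band-limited Schwartz function, form an optimally sparse Parseval frame for $L^2(\mathbb R^2)$.*

Finally, let $D=\operatorname{diag}(1,\frac12)$ and $\rho=\operatorname{diag}(1,-1)$. Let $\mathcal W$ consist of the following matrices, each multiplied on the right by each of $I,\rho,J,\rho J$:
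$$\begin{aligned}&B^\ell A^j&&(j\ge0,\ -2^j\le\ell\le2^j-2),\\ &D^mB^{-2^j}A^j&&(j\ge0,\ m\ge1),\\ &4^jD^mB^{-1}&&(j<0,\ m\ge0).\end{aligned}$$
The first line gives ordinary shearlets. The second replaces each cut window by a sequence of ever thinner smooth ones. The third covers the low frequencies.

**Theorem 1.4.** *There is a real function $g$ with $\hat g\in C_c^\infty(\{\xi_1\ne0\})$ such that $\{g_{W,k}:W\in\mathcal W,\ k\in\mathbb Z^2\}$ is an optimally sparse Parseval frame for $L^2(\mathbb R^2)$.*

### 1.4. Analysis of the shearlet coefficients

Let $\mathcal S$ be a Parseval frame. Set
$$G^d_{j,\ell}=\sum_{g\in\Psi^d_{j,\ell}}|\hat g|^2,\qquad S_0=\sum_{\varphi\in\Phi}|\hat\varphi|^2,\qquad S_d(\xi)=\sum_{j,\ell}G^d_{j,\ell}\big(\xi(M^d_{j,\ell})^{-1}\big).$$
For an integer matrix $M$, formula (1.1) also holds for any $g\in L^2$, provided $\hat f$ is bounded and supported in a unit square. Hence we have the Calderón condition
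$$S_0+S_1+S_2=1\quad\text{a.e.} \tag{1.3}$$
The Bessel bound also gives, for each generator $g$ that occurs in $\mathcal S$,
$$\sum_{n\in\mathbb Z^2}|\hat g(\eta+n)|^2\le1\quad\text{a.e.} \tag{1.4}$$

The next two rigidity theorems are proved in Section 2.

**Theorem 1.5.** *If $\mathcal S$ is a Parseval frame satisfying (H1), then for some $g\in\Psi$ the function $\hat g$ has no continuous representative. In particular, $g\notin L^1$.*

**Theorem 1.6.** *Let $\mathcal S$ be a Parseval frame satisfying (H2).*

(i) *Let $g\in\Psi^d_{j,\ell}$. If $\ell\ge0$, then $\hat g$ vanishes a.e. at slopes greater than $2^j-\ell$. If $\ell\le0$, it vanishes a.e. at slopes less than $-2^j-\ell$.*

(ii) *The function $V(\xi)=\sum_{j\ge2}\sum_{\ell\ge0}G^1_{j,\ell}(\xi A^{-j}B^{-\ell})$ has no continuous representative.*

Part (i) says that no element may cross the diagonal nearer to it. Thus the sharp cut made in [9, 10] is forced. Without special boundary generators, we obtain the following.

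**Corollary 1.7.** *Let $\Phi,\Psi^1,\Psi^2$ be any finite subsets of $L^2(\mathbb R^2)$. The system with $\Psi^d_{j,\ell}=\Psi^d$ for $j\ge0$, $|\ell|\le2^j$, and $\Psi^d_{j,\ell}=\emptyset$ otherwise, is not a tight frame for $L^2(\mathbb R^2)$.*

**Proof.** Suppose that it is, and normalize it to be Parseval. Put $G=\sum_{g\in\Psi^1}|\hat g|^2$. Integrate $S_1\le1$ against $\xi_1^{-2}d\xi$ over $\{4^n\le|\xi_1|<4^{n+1},\ |\xi_2|\le2|\xi_1|\}$. The change of variables in each term produces a factor $2^{-j}$, and there are more than $2^j$ shears. Therefore
$$\sum_{j\ge0}\int_{4^{n-j}\le|\eta_1|<4^{n-j+1},\ |\eta_2|\le2^j|\eta_1|}G(\eta)\,\eta_1^{-2}\,d\eta\le C.$$
Letting $n\to\infty$ shows that the elements of $\Psi^1$ are admissible. The same holds for $\Psi^2$, so (H2) is satisfied with $L=j_0=0$. By Theorem 1.6(i) with $\ell=\pm2^j$, all these generators vanish. Then $S_0=1$, contrary to $S_0\in L^1$. □

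**Proof of Theorem 1.1.** Suppose that every real $f\in C_c^\infty((0,1)^2)$ has summable coefficients. Fix a real smooth $h$ supported in $[\frac14,\frac12]^2$, and let $Y=[0,\frac14]^2$. Apply the Banach–Steinhaus theorem in the Fréchet space of smooth functions supported in $[\frac14,\frac34]^2$. It shows that the coefficients of $h(\cdot-y)$ are bounded in $\ell^1$, uniformly for $y\in Y$.

Let $j\ge2$, $M=M^d_{j,\ell}$, $g\in\Psi^d_{j,\ell}$, and $u(y)=\langle g_{M,0},h(\cdot-y)\rangle$. The square $Y$ is a union of $8^j/16$ cells of the lattice $M^{-1}\mathbb Z^2$, so
$$\int_Y\sum_k|\langle h(\cdot-y),g_{M,k}\rangle|\,dy=\frac{8^j}{16}\|u\|_1.$$
Also, $\hat u(\xi)=8^{-j/2}\hat h(-\xi)\hat g(\xi M^{-1})$. Hence $\hat h(-\xi)\hat g(\xi M^{-1})$ is continuous, with supremum at most $8^{j/2}\|u\|_1$. These suprema are summable over $d,j,\ell,g$.

Given a compact set, we can choose $h$ so that $\hat h$ has no zero on it. Thus every generator used at a scale $j\ge2$ has a continuous Fourier transform, and the series defining $V$ converges locally uniformly. Under (H2), this contradicts Theorem 1.6(ii). Under (H1), it contradicts Theorem 1.5, once the scales $j<2$ are absorbed into $\Phi$ and unused generators are discarded. □

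## 2. Proofs

### 2.1. Proof of Theorem 1.5

Suppose that all $\hat g$, $g\in\Psi$, are continuous. Then $S_1,S_2$ are continuous, and $S_1+S_2=1$ for $|\xi|>R$. We shall increase $R$ several times.

For some $C_0$, we have $S_1=0$ where $|\xi_2|>C_0|\xi_1|$, and $S_2=0$ where $|\xi_1|>C_0|\xi_2|$. Let
$$Z=\{\xi:\ \xi_1,\xi_2>0,\ |\xi|>R,\ S_1\text{ is not constant on any neighborhood of }\xi\}.$$
This set is closed in $\{|\xi|>R\}$, and its points have slopes in $[C_0^{-1},C_0]$. It is unbounded, because $S_1$ passes from $1$ to $0$ along every large quarter circle.

To $\xi\in Z$ we attach the integers $j,\ell,\ell'$ defined by
$$4^j\le\xi_1<4^{j+1},\qquad \ell=\lfloor2^j\xi_2/\xi_1\rfloor,\qquad \ell'=\lfloor2^j\xi_1/\xi_2\rfloor.$$
Let $U=\{\frac12<\eta_1<8,\ |\eta_2|<2\eta_1\}$ and $\Omega_\xi=UM^1_{j,\ell}$. The point $\xi(M^1_{j,\ell})^{-1}$ lies in a fixed compact subset of $U$, and $\|(M^1_{j,\ell})^{-1}\|\le C2^{-j}$. For large $R$, the set $\Omega_\xi$ therefore contains the unit disc about $\xi$.

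Let $Q\ne0$ be a real quadratic form. We call a function *$Q$-invariant* on an open set if it is constant along each arc in that set of a trajectory of the field $(-\partial_2Q,\partial_1Q)$. We identify proportional forms. This notion is compatible with linear changes of variables.

**Lemma 2.1.** *If $R$ is large, the following hold for $\xi\in Z$.*

(i) *The function $F(\eta)=S_1(\eta M^1_{j,\ell})$, $\eta\in U$, belongs to a fixed finite set.*

(ii) *There is a form $Q$, from a fixed finite set, such that $S_1$ is $Q_\xi$-invariant on $\Omega_\xi$, where $Q_\xi(\zeta)=Q(\zeta(M^1_{j,\ell})^{-1})$.*

(iii) *$Q_\xi$ is the only form for which $S_1$ is invariant near $\xi$.*

**Proof.** We have $M^d_{j,\ell}(M^d_{j+i,m})^{-1}=A^{-i}B^{2^i\ell-m}$. On a compact subset of $\{\eta_1>0\}$, a term contributes to $S_d(\eta M^d_{j,\ell})$ only if $i$ and $2^i\ell-m$ are bounded. Since $2^i\ell-m\in2^{-|i|}\mathbb Z$ and $\Psi$ is finite, only finitely many sums can occur. This proves (i).

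Next, consider
$$T=M^1_{j,\ell}(M^2_{j,\ell'})^{-1}=\begin{pmatrix}2^{-j}\ell&2^j-2^{-j}\ell\ell'\\ 2^{-j}&-2^{-j}\ell'\end{pmatrix}. \tag{2.1}$$
These matrices have determinant $-1$. They are bounded, since $\ell\ell'=4^j+O(2^j)$. For large $R$, all the sets $UT$ lie in one compact set $U'\subset\{\eta_1>0\}$. As above, the function $F'(\eta)=S_2(\eta M^2_{j,\ell'})$ on $U'$ belongs to a finite set. Moreover,
$$F(\eta)+F'(\eta T)=1,\qquad\eta\in U. \tag{2.2}$$

After increasing $R$, each pair $(F,F')$ that occurs does so at infinitely many scales. Fix such a pair, and choose corresponding matrices $T_n\to T_\infty$ whose scales tend to infinity. The lower left entry in (2.1) shows that $T_n\ne T_\infty$. By continuity, (2.2) also holds for $T_\infty$. Hence
$$F(\eta T_nT_\infty^{-1})=F(\eta)$$
whenever both arguments lie in $U$.

Write $T_nT_\infty^{-1}=\exp(t_nX_n)$, with $t_n\to0^+$, $\operatorname{tr}X_n=0$ and $\|X_n\|=1$. Pass to a subsequence with $X_n\to X$. Iterating the last identity $\lfloor t/t_n\rfloor$ times and taking limits shows that $F$ is constant along the arcs of $t\mapsto\eta\exp(tX)$ in $U$. Since $X$ is nonzero and traceless, $\eta X=(-\partial_2Q,\partial_1Q)$ for a nonzero quadratic form $Q$. Choosing one $Q$ for each pair proves (ii).

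If $Q,Q'$ are not proportional, their Jacobian is a nonzero quadratic form. Indeed, if it vanished identically, Euler's identity would give $\nabla(Q'/Q)=0$. A function invariant for both forms on a disc is thus locally constant off at most two lines. If it is continuous, it is constant. This proves (iii). □

By (ii) and (iii), the map $\xi\mapsto Q_\xi$ is locally constant on $Z$. The local flow of $Q_\xi$ preserves $S_1$, and hence preserves $Z$. Since $Z$ is relatively closed, we obtain:

(∗) *As long as it stays in $\{|\zeta|>R\}$, the trajectory of $Q_\xi$ through $\xi$ stays in $Z$, and its points have the same form $Q_\xi$.*

We now determine this form. We have
$$Q_\xi(1,\tau)=16^{-j}Q(1,2^j\tau-\ell).$$
Thus, for each complex root $\tau$, the number $2^j\tau-\ell$ belongs to a fixed finite set. Since $\ell\ge C_0^{-1}2^j-1$, it follows that $Q_\xi(1,0)\ne0$ for large $R$. Exchanging the two cones and using (iii), we also get $Q_\xi(0,1)\ne0$. So $Q_\xi(1,\cdot)$ has degree two, and its roots $\tau_\pm$ are such that $2^j|\tau_+-\tau_-|$ belongs to a fixed finite set.

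Take $\xi\in Z$ with $|\xi|$ much larger than $R$, and suppose that $\tau_+\ne\tau_-$. By (∗), the roots do not change along the trajectory. Hence $j$ changes by at most a constant independent of $\xi$. The trajectory therefore never reaches $|\zeta|=R$, and it remains in a bounded part of the first quadrant. This is impossible: a nonzero trajectory of a nondegenerate form is either unbounded or an ellipse centered at the origin.

Consequently $Q_\xi(\zeta)=(\zeta_2-\tau\zeta_1)^2$, with $\tau>0$. It follows that $S_1$ is constant on the segments of $\Omega_\xi$ parallel to $(1,\tau)$. On the line $\zeta_2=\tau\zeta_1$, this holds by continuity. The argument for (∗) shows that the whole ray $\xi(t)=\xi+t(1,\tau)$, $t\ge0$, lies in $Z$ and has the same form.

For $|z|<1$, the function $t\mapsto S_1(\xi(t)+z)$ is then locally constant. Hence
$$S_1(\xi+z)-S_1(\xi)=S_1(\xi(t)+z)-S_1(\xi(t)).$$
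In the coordinates $\eta$ attached to $\xi(t)$, the two points on the right are $O(2^{-j})$ apart, and $j\to\infty$ as $t\to\infty$. By Lemma 2.1(i) and uniform continuity on compact sets, the right side tends to zero. So $S_1$ is constant near $\xi$, contradicting $\xi\in Z$. □

### 2.2. Proof of Theorem 1.6

The generators may now have slowly decaying tails, whose effect can exceed that of the entry $2^{-j}$ in (2.1). The key point will be that this effect has a favorable sign.

We work on the half-plane $H=\{\xi=(x,w):x>0\}$. In this section, limits and $O$-terms are understood in $L^1(K)$, for each compact $K\subset H$.

**Lemma 2.2.** *Let $G\ge0$ and $\int G(\eta)(1+\eta_1^{-2})\,d\eta<\infty$. For compact $K\subset H$, there are numbers $\gamma_j$ such that*
$$\int_K\sum_{m\in\mathbb Z}G(\xi B^sA^{-j}B^m)\,d\xi\le\gamma_j\qquad(s\in\mathbb R,\ j\in\mathbb Z),$$
*with $\sum_j\gamma_j<\infty$ and $\gamma_j\le C8^j$ for $j\le0$. For fixed $j$, the contribution of the terms with $|2^js+m|\ge r$ tends to zero as $r\to\infty$, uniformly in $s$.*

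**Proof.** Substitute $\eta=\xi B^sA^{-j}B^m$. Then $d\xi=8^jd\eta$, $\eta_1=4^{-j}x$, and the slope of $\eta$ is $2^j(w/x+s)+m$. A given $\eta$ arises for at most $C(1+2^j)$ values of $m$. If $a\le x\le b$ on $K$, with $a>0$, we may take
$$\gamma_j=C8^j(1+2^j)\int_{4^{-j}a\le\eta_1\le4^{-j}b}G.$$
For $j\ge0$, the factor $8^j(1+2^j)$ is comparable to $\eta_1^{-2}$ on the domain of integration. This gives summability. The last assertion holds because those terms involve only slopes of modulus at least $r-C2^j$. □

Fix $d$ and omit it from the notation. Let $G$ and $G^\pm_m$ be the sums of $|\hat g|^2$ over $\Psi^d$ and $\Psi^{d,\pm}_m$. Put $G^\pm_m=G$ for $m>L$ and $G^\pm_m=0$ for $m<-L$. Then, for $j\ge j_0$ and all $\ell$,
$$G_{j,\ell}=G^+_{2^j-\ell}+G^-_{2^j+\ell}-G. \tag{2.3}$$
Define
$$F^\pm(\xi)=\sum_{j,m\in\mathbb Z}G^\pm_m(\xi A^{-j}B^{\pm m}),\qquad P(\xi)=\sum_{j,m\in\mathbb Z}G(\xi A^{-j}B^m).$$
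These functions are locally integrable on $H$ and invariant under $\xi\mapsto\xi A$.

By Lemma 2.2 and dominated convergence in $j$, both $F^\pm(\xi B^{\pm s})$ and $(F^\pm-P)(\xi B^{\mp s})$ tend to zero as $s\to+\infty$. Also, $P(\xi B^{\pm2^n})-P(\xi)$ involves only the scales $j<-n$. Therefore
$$F^+(\xi B^s)\to0\quad(s\to+\infty),\qquad F^\pm(\xi B^{\mp2^n})\to P(\xi)\quad(n\to\infty). \tag{2.4}$$

**Proposition 2.3.** *For $d=1,2$, we have $F_d^+=\mathbf 1_{\{w<0\}}$ a.e. on $H$.*

**Proof.** Let $\Theta_1=S_1$ and $\Theta_2(\xi)=S_2(\xi J)$, and put $U_d^n(\xi)=\Theta_d(\xi A^nB)$. By (2.3),
$$U^n_d(\xi)=F_d^+(\xi)+F_d^-(\xi B^{2^{n+1}})-P_d(\xi)+O(8^{-n}). \tag{2.5}$$
The error consists of the scales below $j_0-n$ in the three series, and is bounded by Lemma 2.2. From (2.4) we get $U^n_d\to F^+_d$. In the same way, $\Theta_d(\xi A^nB^{-1})\to F^-_d$. Thus $0\le F_d^\pm\le1$.

Evaluate (1.3) at $(x,w)A^nB=(4^nx,\,4^nx+2^nw)$. Since $S_0\in L^1$, we obtain
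$$U_1^n(x,w)+U_2^n(x+2^{-n}w,-w)=1+O(8^{-n}). \tag{2.6}$$
In the limit,
$$F_1^+(x,w)+F_2^+(x,-w)=1. \tag{2.7}$$
Replace $w$ by $w\mp2^nx$ in (2.7), and use (2.4). This gives $P_1=P_2=1$. Since $F_d^-\le1$, formula (2.5) now yields the one-sided estimate
$$U_d^n\le F_d^++O(8^{-n}).$$

Write $F=F_1^+$. Inserting this estimate in (2.6) and using (2.7), we find
$$F(x+2^{-n}w,w)-F(x,w)\le O(8^{-n}).$$
Multiply by $2^n$ and let $n\to\infty$. It follows that $w\,\partial_xF\le0$ in the sense of distributions. So, for a.e. $(x,w)\in H$ with $w>0$,
$$F(x,w)\le F(4^{-n}x,w)=F(x,2^nw).$$
Integrate over $K=\{a\le x\le b,\ 0\le w\le rx\}$, where $a,r>0$. By (2.4),
$$\int_KF\le2^{-n}\sum_{i=0}^{2^n-1}\int_KF(\xi B^{ir})\,d\xi\longrightarrow0.$$
Hence $F_1^+=0$ for $w>0$. The same holds for $F_2^+$ by symmetry, and (2.7) completes the proof. □

**Proof of Theorem 1.6.** (i) For $\ell\ge0$ and $j\ge j_0$, we have $G_{j,\ell}=G^+_{2^j-\ell}$. Also $G^+_m(\xi B^m)\le F^+(\xi)$. By Proposition 2.3, $G^+_m$ vanishes in $H$ at slopes greater than $m$. Reflecting the whole system by $-I$ or by $\rho$ preserves (H2) and gives the remaining cases.

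(ii) The function $V^n(\xi)=V(\xi A^nB)$ is the sum of those terms $G^+_m(\xi A^{-i}B^m)$ of $F_1^+$ for which $i\ge\max(2,j_0)-n$ and $m\le2^{n+i}$. In particular, it vanishes a.e. in $H$ for $w>0$.

Consider the rectangle $1\le x\le4$, $-1\le w\le0$. Since $G$ vanishes at slopes greater than $L+1$, only the terms with $-L\le m\le L+1+2^i$ contribute there. For fixed $r\ge1$ and large $n$, all such terms with $i\ge-r$ occur in $V^n$.

For each $i<-r$ there are at most $2L+2$ contributing terms. Summing (1.4) along the integer direction $(1,m)$, we see that each satisfies, for a.e. $w$,
$$\int_1^4G^+_m\big((x,w)A^{-i}B^m\big)\,dx\le4^i\int_{\mathbb R}G^+_m(t,\,2^{-i}w+mt)\,dt\le4^i\,\#\Psi.$$
Since $F^+_1=1$ on the rectangle, we can choose first $r$ and then $n$ so that
$$\int_1^4V^n(x,w)\,dx\ge3-C4^{-r}\ge2\qquad\text{for a.e. }w\in(-1,0).$$
This integral vanishes for a.e. $w>0$. Hence $V$ has no continuous representative. □

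### 2.3. Proof of Theorem 1.2

Fix $\hat\psi^0\in C_c^\infty((-\frac12,\frac12)^2)$ equal to $1$ on $[-\frac18,\frac18]^2$. The coefficients $\langle f,\psi^0(\cdot-k)\rangle$ decay rapidly, uniformly for $f\in\mathcal E^2$.

Each window of the projected frame is $\hat\psi$ or $\hat\psi^0$ times the indicator of a finite union of rectangles parallel to the axes. Only finitely many such indicators occur. By M. Riesz's theorem on the discrete Hilbert transform, each is a bounded Fourier multiplier on $\ell^p(\mathbb Z^2)$ for $1<p<\infty$. The first assertion now follows from Theorem A.

For the second, choose $f\in\mathcal E^2\cap C_c^\infty$ with $\hat f(\xi)\ne0$ for $|\xi|\le2$. A small nonnegative bump will do. Let $M=M^1_{1,2}$, and set
$$q(\eta)=\hat f(\eta M)\overline{\hat\psi(\eta)}\,\mathbf 1_{\{\eta_1\eta_2<0\}},\qquad c_k=\int q(\eta)e^{2\pi i\eta k}d\eta.$$
The frame coefficients associated with $M$ are $\sqrt8\,c_k$. Put $\beta(k_1)=C(1+|k_1|)^{-4}$. Integration by parts gives numbers $\alpha(k_1)$ such that
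$$|\alpha(k_1)|+|c_{(k_1,0)}|\le\beta(k_1),\qquad \Big|c_k-\frac{\alpha(k_1)}{k_2}\Big|\le\frac{\beta(k_1)}{k_2^2}\quad(k_2\ne0). \tag{2.8}$$

Let $I_N$ be the set of those $k$ whose terms are retained in $f_N$. Then $\#I_N\le N$, and
$$\{k:|c_k|>\varepsilon\}\subset I_N\subset\{k:|c_k|\ge\varepsilon\}$$
for some positive $\varepsilon=\varepsilon_N\to0$. On $[-\frac12,\frac12]^2$, put $p=\sum_{k\in I_N}c_ke^{-2\pi i\eta k}$ and $t=q-p$. A star will denote a change of sign in the second coordinate.

We claim that $t(\eta)+t(\eta^*)\to0$ in $L^\infty$. The Fourier coefficients of this function are
$$e_k=c_k\mathbf 1_{\{k\notin I_N\}}+c_{k^*}\mathbf 1_{\{k^*\notin I_N\}}.$$
By (2.8), $\sum|c_k+c_{k^*}|<\infty$. So the indices with $k,k^*\notin I_N$ contribute $o(1)$ to $\sum|e_k|$.

If exactly one of $k,k^*$ is in $I_N$, then $|e_k|\le\varepsilon$, and $\varepsilon$ lies between $|c_k|$ and $|c_{k^*}|$. With $n=|k_2|$, estimate (2.8) gives
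$$\varepsilon\le2\beta(k_1),\qquad n\,\big|n-|\alpha(k_1)|/\varepsilon\big|\le\beta(k_1)/\varepsilon.$$
For each $k_1$, at most $5\sqrt{\beta(k_1)/\varepsilon}$ values of $n$ satisfy these conditions. These indices thus contribute $O(\sqrt\varepsilon)$, and the claim follows.

Let $Y_\delta=[\frac18,\frac14]\times(-\delta,0)$, with $\delta$ small. On this set $q(\eta^*)=0$, while $|q(\eta)|$ and $|\hat\psi(\eta)|$ are bounded below. By (2.8), $|p(\eta)-p(\eta^*)|\le C\delta N$ there. We also have
$$2t(\eta)=q(\eta)+\big(t(\eta)+t(\eta^*)\big)-\big(p(\eta)-p(\eta^*)\big).$$
Taking $\delta=c_1/N$ with $c_1$ small, we get $|t|\ge c_2>0$ a.e. on $Y_\delta$ for large $N$.

The only other window that can be nonzero on $Y_\delta M$ is that of $M^1_{1,1}$, and it is $O(\delta)$ there. Therefore
$$\|f-f_N\|_2\ge\sqrt8\,\|\hat\psi\,t\|_{L^2(Y_\delta)}-C\delta\ge c\,\delta^{1/2}.\qquad\square$$

### 2.4. Proofs of Theorems 1.3 and 1.4

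Let $\mathcal I=\{(d,j,\ell):d=1,2,\ j\ge0,\ |\ell|\le2^j\}$. For $i=(d,j,\ell)\in\mathcal I$, write $M_i=M^d_{j,\ell}$ and $\psi^i=\psi$. We add an index $0$, with $M_0=I$ and $\psi^0$ as in Section 2.3. We first record a standard property of the shearlet covering.

**Lemma 2.4.** *Let $E\subset\{\eta_1\ne0\}$ be compact. For each $i\in\mathcal I$, at most $C$ indices $i'\in\mathcal I$ satisfy $EM_i\cap EM_{i'}\ne\emptyset$. For these, $\|M_iM_{i'}^{-1}\|\le C$. The constant depends only on $E$.*

**Proof.** If $\xi\in EM_i$, then $|\xi|\asymp4^j$, and the line through $\xi$ makes an angle $O(2^{-j})$ with the first row of $M_i$. For fixed $d,j$, the directions of these rows are $c2^{-j}$-separated. This bounds the number of $i'$.

Let $T_\xi$ have rows $\xi$ and $|\xi|^{-1/2}(-\xi_2,\xi_1)$. Since $\|M_i^{-1}\|\le C2^{-j}$, the matrix $T_\xi M_i^{-1}$ is bounded. Its determinant has modulus $|\xi|^{3/2}8^{-j}\asymp1$, so its inverse is bounded too. Apply this to $i$ and $i'$ at a common point $\xi$. □

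The next lemma transfers sparsity by the cross-Gramian method; compare [8]. It does not require the new elements to be parabolically scaled.

**Lemma 2.5.** *Let $\{(g_\nu)_{W_\nu,k}\}$ be a Parseval frame for $L^2(\mathbb R^2)$, where the $\hat g_\nu$ belong to a finite subset of $C_c^\infty$. For $i\in\mathcal I\cup\{0\}$, write $\nu\sim i$ if $(\operatorname{supp}\hat g_\nu)W_\nu$ meets $(\operatorname{supp}\hat\psi^i)M_i$. If*
$$\sup_{\nu\sim i}\|W_\nu M_i^{-1}\|<\infty,\qquad\sup_i\sum_{\nu\sim i}|\det(W_\nu M_i^{-1})|^{1/4}<\infty, \tag{2.9}$$
*then the frame is optimally sparse.*

**Proof.** The function $\Delta(\xi)=\sum_i|\hat\psi^i(\xi M_i^{-1})|^2$ is smooth and at least $1$. Define $\hat h^i(\eta)=\hat\psi^i(\eta)/\Delta(\eta M_i)$. By Lemma 2.4, these functions are bounded in every $C^r$, uniformly in $i$. By (1.1) and its polarized form, $\{h^i_{M_i,k}\}$ is a Bessel system and
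$$f=\sum_{i,k}s_{i,k}\,h^i_{M_i,k},\qquad s_{i,k}=\langle f,\psi^i_{M_i,k}\rangle.$$
For $f\in\mathcal E^2$, the sequence $s$ satisfies (1.2), by Theorem A.

The coefficients of $f$ in the new frame are $\mathbf Gs$, where the cross-Gramian $\mathbf G$ is bounded on $\ell^2$. With $T=W_\nu M_i^{-1}$, its entries are
$$\langle h^i_{M_i,k},(g_\nu)_{W_\nu,k'}\rangle=|\det T|^{1/2}\int\hat h^i(\eta T)\,\overline{\hat g_\nu(\eta)}\,e^{2\pi i\eta(k'-Tk)}d\eta.$$
They vanish unless $\nu\sim i$. In that case, integration by parts bounds them by $C|\det T|^{1/2}(1+|k'-Tk|)^{-6}$. By (2.9), the columns of $\mathbf G$ are uniformly bounded in $\ell^{1/2}$. So $\mathbf G$ is bounded on $\ell^{1/2}$.

Write $s=s'+s''$, where $s'$ contains the $N$ largest entries. Then
$$\|s'\|_{1/2}\le CN^{1/2}(\log N)^{3/2},\qquad\|s''\|_2\le CN^{-1}(\log N)^{3/2}.$$
Hence
$$|\mathbf Gs|_{(2N)}\le N^{-2}\|\mathbf Gs'\|_{1/2}+N^{-1/2}\|\mathbf Gs''\|_2\le CN^{-3/2}(\log N)^{3/2}.\qquad\square$$

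To prove Theorem 1.3, we normalize a family of bumps, as in [4, 12]. In general this produces infinitely many generators. The new step is to move the matrices into finitely many cosets of a discrete group beforehand.

**Proof of Theorem 1.3.** We may assume that $\delta$ is small. The group $SL_2(\mathbb R)$ has a discrete subgroup $\Gamma$ with compact quotient [3]. Then $\Lambda=\{2^n\gamma:n\in\mathbb Z,\ \gamma\in\Gamma\}$ is a discrete subgroup of $GL_2(\mathbb R)$, and $GL_2(\mathbb R)=\mathcal K\Lambda$ for a compact set $\mathcal K\subset GL_2(\mathbb R)$.

For $i\in\mathcal I$, write $M_i=K_i\lambda_i$ with $K_i\in\mathcal K$ and $\lambda_i\in\Lambda$. By compactness, we can choose $K_i'$ from a fixed finite subset of $\mathcal K$ so that $\|K_i'K_i^{-1}-I\|<\delta$. Set $W_i=K_i'\lambda_i$ and $W_0=I$. This gives (i).

Let $E_0=\{\frac1{10}\le|\eta_1|\le\frac25,\ |\eta_2|\le\frac12|\eta_1|\}$. The sets $E_0M_i$ cover the complement of $(-\frac1{10},\frac1{10})^2$. Choose a real smooth $\chi$, compactly supported in $(-\frac12,\frac12)^2\setminus\{\eta_1=0\}$ and equal to $1$ near $E_0$. Put $\chi_i=\chi$ for $i\in\mathcal I$, and $\chi_0=\hat\psi^0$.

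For small $\delta$, we have $\chi(\xi W_i^{-1})=1$ on $E_0M_i$. Also, $(\operatorname{supp}\chi)W_i\subset EM_i$ for a fixed compact $E\subset\{\eta_1\ne0\}$. Thus
$$\Sigma(\xi)=\sum_{i\in\mathcal I\cup\{0\}}|\chi_i(\xi W_i^{-1})|^2$$
is smooth and at least $1$. Define
$$\hat g_i(\eta)=\chi_i(\eta)\,\Sigma(\eta W_i)^{-1/2}.$$
Then $\sum_i|\hat g_i(\xi W_i^{-1})|^2=1$, so the system is a Parseval frame by (1.1). Lemma 2.4 gives (2.9), and (iii) follows from Lemma 2.5.

It remains to prove (ii). For all but finitely many $i$, the restriction of $\Sigma(\eta W_i)$ to $\operatorname{supp}\chi$ is a sum of at most $C$ terms $\chi(\eta W_iW_{i'}^{-1})^2$, where $EM_i\cap EM_{i'}\ne\emptyset$. For such pairs, Lemma 2.4 shows that
$$\lambda_i\lambda_{i'}^{-1}=K_i^{-1}M_iM_{i'}^{-1}K_{i'}$$
and its inverse are uniformly bounded. Since $\Lambda$ is discrete, these products take finitely many values. So do the matrices $W_iW_{i'}^{-1}=K_i'\lambda_i\lambda_{i'}^{-1}(K'_{i'})^{-1}$. Hence only finitely many of the $g_i$ are distinct. □

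**Proof of Theorem 1.4.** Appendix A provides real smooth functions $a$ and $b$, with $a$ even, supported in $\{\frac1{48}\le|u|\le\frac16\}$ and $[\frac13,\frac43]$ respectively. They satisfy
$$\sum_{j\in\mathbb Z}a(4^{-j}u)^2=1\qquad(u\ne0), \tag{2.10}$$
and, for each integer $n\ge1$,
$$\sum_\pm\Big(\sum_{\ell=-n}^{n-2}b(\pm v-\ell)^2+\sum_{m\ge1}b\big(2^m(n\pm v)\big)^2\Big)=\mathbf 1_{(-n,n)}(v). \tag{2.11}$$

Let $\hat g(\eta)=a(\eta_1)b(\eta_2/\eta_1)$. This function is smooth, real, even and supported in $[-\frac12,\frac12]^2$. The point $\xi(D^mB^\ell A^j)^{-1}$ has first coordinate $4^{-j}\xi_1$ and slope $2^m(2^j\xi_2/\xi_1-\ell)$. Apply (2.11) with $n=2^j$ for $j\ge0$, and with $n=1$ for $j<0$. Together with (2.10), this gives
$$\sum_{W\in\mathcal W}|\hat g(\xi W^{-1})|^2=\mathbf 1_{\{|\xi_2|<|\xi_1|\}}+\mathbf 1_{\{|\xi_1|<|\xi_2|\}}=1\quad\text{a.e.}$$
By (1.1), the system is a Parseval frame.

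We now check (2.9). Each $W\in\mathcal W$ with $j\ge0$ has the form $D^m\rho^eM_{i'}$, with $m\ge0$, $e\in\{0,1\}$ and $i'\in\mathcal I$. Its window is supported in $EM_{i'}$, where $E=\{\frac1{48}\le|\eta_1|\le\frac12,\ |\eta_2|\le2|\eta_1|\}$. By Lemma 2.4, for each $i$ only boundedly many $i'$ arise from matrices $W\sim i$. These matrices satisfy
$$\|WM_i^{-1}\|\le C,\qquad|\det(WM_i^{-1})|\le C2^{-m}.$$
The windows with $j<0$ are supported in $[-\frac1{24},\frac1{24}]^2$, so they interact only with $i=0$. For them, $\|W\|\le C$ and $|\det W|=16^j2^{-m}$. Summing the geometric series gives (2.9), and Lemma 2.5 applies. □

### 2.5. Additional Remarks

- Theorems 1.1 and 1.2 concern the frame coefficients and the approximations formed from the largest of them, as in [10]. They do not exclude better approximations with other coefficients. Nor do they contradict Theorem A, in which the windows are not cut.

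- The proof of Theorem 1.5 does not use positivity. For a pair of dual frames, (1.3) holds with each $|\hat g|^2$ replaced by the product of one window and the conjugate of its dual window. Hence two identically indexed systems satisfying (H1), both with continuous windows, cannot be dual frames.

- Admissibility cannot be omitted from (H2). Since $B^{2^j}A^j=A^jB$, a boundary generator alone can produce a smooth band-limited Parseval wavelet frame for the expanding matrix $A$, in sheared coordinates. Such a generator is not admissible.

- Theorem 1.3 keeps parabolic scaling and uses several windows. Theorem 1.4 uses one window and gives up parabolic scaling near the diagonals and the origin. We do not know whether one smooth directional window suffices when all the matrices are uniformly comparable to shearlet matrices.

## Appendix A. Construction of $a$, $b$

We use the classical Meyer bell; see [13]. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,\frac13]$ and $\vartheta(v)+\vartheta(1-v)=\frac\pi2$. Put $\theta=\sin^2\vartheta$, so that $\theta(v)+\theta(1-v)=1$. Define
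$$a(u)=\sin\vartheta(16|u|)\,\cos\vartheta(4|u|),\qquad b(v)=\sin\vartheta(v)\,\cos\vartheta(v/2).$$
These functions have the required supports, and
$$a(u)^2=\theta(16|u|)-\theta(4|u|),\qquad b(v)^2=\theta(v)-\theta(v/2).$$
The sum in (2.10) therefore telescopes to $1$.

For (2.11), observe that
$$b(v-\ell)^2+b(\ell+2-v)^2=\theta(v-\ell)-\theta(v-\ell-1).$$
The map $\ell\mapsto-\ell-2$ preserves the range $-n\le\ell\le n-2$. So the two finite sums in (2.11) add up to $\theta(n+v)+\theta(n-v)-1$. Moreover,
$$\sum_{m\ge1}b\big(2^m(n\pm v)\big)^2=\mathbf 1_{\{n\pm v>0\}}-\theta(n\pm v).$$
The total is $\mathbf 1_{\{v>-n\}}+\mathbf 1_{\{v<n\}}-1=\mathbf 1_{(-n,n)}(v)$.
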